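# Where Convex Mappings and Suprema with Values in a Banach Lattice Fail to Be Compactly Lipschitzian

Claude

*Autonomous unpublished manuscript*

**Summary.** – Let $E$ be a separable Banach space and $F$ a Banach lattice, both with their norm topologies. We determine exactly which subsets of $E$ can be the set of points where a continuous convex mapping of $E$ into $F$ is not compactly lipschitzian. There are four cases, according to the compactness properties of the order intervals. For $F=L^p[0,1]$, $1\le p<\infty$, these sets are the countable unions of closed, relatively nowhere dense subsets of d.c. hypersurfaces. For order complete $F$ we solve the same problem for finite suprema of strictly lipschitzian mappings. Finally, let $n\ge2$ and let the intervals of $F$ be weakly compact but not all compact. We show that the finite suprema of mappings of $\mathbb R^n$ into $F$ belonging to a strongly log-convex Denjoy–Carleman class are all compactly lipschitzian if and only if the class is quasianalytic.

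## Introduction.

Compactly lipschitzian mappings were introduced by THIBAULT [15] in order to extend Clarke's calculus to vector-valued functions. They have since become a standard hypothesis in chain rules and scalarization formulas; see [16] and MORDUKHOVICH [12].

The two simplest sources of nonsmooth mappings enter this theory only under additional assumptions. A continuous convex mapping is shown to be compactly lipschitzian when the order intervals of the range are compact [15, proposition 1.9]. For $L^p[0,1]$, $1\le p<\infty$, this applies to the weak topology but not to the norm. The formula for the subdifferential of a finite supremum [15, proposition 4.14] assumes separately that the supremum is compactly lipschitzian. Our purpose is to find exactly what remains true without these assumptions. To this end we study the *exceptional set* $N(f)$ of the points at which $f$ is not compactly lipschitzian.

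The closest earlier results concern differentiability. ZAJÍČEK [19] proved that a real continuous convex function on a separable Banach space is Gâteaux differentiable outside countably many d.c. hypersurfaces, and PAVLICA [13] characterized its possible sets of nondifferentiability in $\mathbb R^n$. BORWEIN [4, 5] and KIROV [9] obtained generic differentiability theorems for convex mappings. VESELÝ and ZAJÍČEK [17, 18] proved finer smallness results for d.c. mappings and for convex mappings into spaces where decreasing positive sequences converge. Their method gives an upper estimate for $N(f)$, but it does not describe this set, which is empty for every real continuous convex function. To our knowledge, exceptional sets have not been characterized before.

The first section contains a measure of noncompactness for difference quotients, a gluing lemma, and a division of Banach lattices into four types, represented by $\ell^2$, $L^2[0,1]$, $c$ and $C[0,1]$.

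In § 2 we give upper estimates for convex mappings. The main one is that, when the intervals are weakly compact, $N(f)$ is meagre *within every Lipschitz hypersurface*.

In § 3 we construct convex mappings with prescribed exceptional sets and obtain the classification (theorem 3.5). For instance, take $E=\mathbb R^2$. With values in $\ell^2$ the exceptional set is empty. With values in $L^2[0,1]$ it can be a Cantor set of positive length on a line, but it cannot contain a segment. With values in $c$ it can be a segment but not a disc, and with values in $C[0,1]$ it can be any $F_\sigma$ set. In particular, for Banach lattices with their norm topology, the compactness assumption of [15, proposition 1.9] is necessary as soon as $\dim E\ge2$. We also treat d.c. mappings into an arbitrary infinite dimensional Banach space.

§ 4 gives the classification for finite suprema in order complete Banach lattices (theorem 4.4).

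§ 5 concerns the lattices of the type of $L^2[0,1]$. It shows that on $\mathbb R^n$, $n\ge2$, quasianalyticity is the exact threshold at which the additional assumption on the supremum can be dropped (theorem 5.3).

Throughout, $E\neq\{0\}$ is a separable real Banach space, $Y$ is a real Banach space and $F$ is a real Banach lattice. Topological terms refer to the norm unless otherwise stated, and sequences are indexed from $1$ unless otherwise stated.

## 1. – The exceptional set of a locally Lipschitz mapping.

**1.1. DEFINITIONS.** – For $f:E\to Y$ put
$$q_f(t,y;v)=t^{-1}[f(y+tv)-f(y)].$$
In our setting, definition 1.1 of [15] reads as follows. The mapping $f$ is *compactly lipschitzian* at $x$ if for each $v\in E$ there is a nonempty compact set $K(v)\subset Y$ such that
$$\operatorname{dist}\big(q_f(t,y;v),K(v)\big)\to0\qquad\text{as }t\downarrow0,\ y\to x.$$
We denote by $N(f)$ the set of points where this fails.

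For $M\subset Y$ let $\chi(M)$ be the infimum of the $r>0$ such that $M$ is covered by finitely many balls of radius $r$. For locally Lipschitz $f$ put
$$\kappa_f(x;v)=\inf_{\delta>0}\chi\{q_f(t,y;v)\mid 0<t<\delta,\ \|y-x\|<\delta\},\qquad \kappa_f(x)=\sup_{\|v\|\le1}\kappa_f(x;v).$$

The sequential criterion in the next lemma is known [16]. We include the short proof.

**1.2. LEMMA.** – *For locally Lipschitz $f$ the following are equivalent:*

i) *$x\notin N(f)$;*

ii) *$\kappa_f(x)=0$;*

iii) *for all $v\in E$, $t_n\to0^+$ and $x_n\to x$, the sequence $q_f(t_n,x_n;v)$ has a convergent subsequence.*

PROOF. – Clearly (i) implies (ii). Under (ii), each sequence in (iii) is totally bounded, so (iii) holds.

Assume (iii), and let $K(v)$ be the set of limits of the convergent sequences of this form. Given $w_n\in K(v)$, choose $t_n<1/n$ and $x_n$ with $\|x_n-x\|<1/n$ and $\|q_f(t_n,x_n;v)-w_n\|<1/n$. By (iii), a subsequence of $(w_n)$ converges to a point of $K(v)$. Thus $K(v)$ is compact. By (iii) again, no sequence $q_f(t_n,x_n;v)$ stays at a positive distance from $K(v)$. This gives (i). $\square$

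REMARKS.

1) By (iii), $N(f)$ is unchanged when $f$ is followed by an isomorphic embedding.

2) Let $L$ be a Lipschitz constant of $f$ near $x\notin N(f)$. The set $K(v)$ above lies in the ball of radius $L\|v\|$, and its distance to $q_f(t,y;v)$ is at most $2L\|v\|$ for $t\le1$, $y$ near $x$ and $v$ small. Hence $f$ is even *strictly lipschitzian* at $x$ in the sense of [15]. With [15, proposition 1.2], this shows that the mappings which are strictly lipschitzian at every point are the locally Lipschitz mappings with $N(f)=\emptyset$.

**1.3. LEMMA.** – *Let $f,g:E\to Y$ be locally Lipschitz.*

a) *$\kappa_f(x;\cdot)$ is a seminorm, and $\kappa_f(x)\le L$ if $f$ is $L$-Lipschitz near $x$.*

b) *$\kappa_{f+g}\le\kappa_f+\kappa_g$ and $\kappa_{\lambda f}=|\lambda|\kappa_f$.*

c) *$\kappa_f(x)=0$ if, near $x$, $f=\Phi\circ\theta$ with $\theta$ Lipschitz into $\mathbb R^m$ and $\Phi$ of class $C^1$ near $\theta(x)$. In particular this holds if $f$ maps a neighborhood of $x$ into a finite dimensional subspace.*

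d) *$N(f)$ is an $F_\sigma$ set.*

PROOF. – Assertions (a) and (b) follow from the subadditivity and homogeneity of $\chi$ and from the identities
$$q_f(t,y;v+w)=q_f(t,y;v)+q_f(t,y+tv;w),$$
$$q_f(t,y;-v)=-q_f(t,y-tv;v),\qquad q_f(t,y;\lambda v)=\lambda q_f(\lambda t,y;v)\quad(\lambda>0).$$
In (c) we have $q_f(t,y;v)=\Phi'(\theta(x))\,q_\theta(t,y;v)+o(1)$, with $q_\theta$ bounded in $\mathbb R^m$.

For (d), each function $\kappa_f(\cdot;v)$ is upper semicontinuous. If $(v_i)$ is dense in $E$, then by (a) the set $N(f)$ is the union of the closed sets $\{\kappa_f(\cdot;v_i)\ge1/j\}$. $\square$

We shall say that $f$ *realizes* a nonempty closed set $A$ if $f$ is Lipschitz, $N(f)=A$ and $\inf_A\kappa_f>0$.

**1.4. LEMMA.** – *Suppose that $f_k:E\to Y$ realizes $A_k$, and let $\delta_k>0$. There are $\varepsilon_k\in\,]0,\delta_k]$ such that $\sum\varepsilon_kf_k$ converges pointwise to a Lipschitz mapping $f$ with $N(f)=\bigcup A_k$.*

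PROOF. – Put $c_k=\inf_{A_k}\kappa_{f_k}$. Choose successively $\varepsilon_j\in\,]0,\delta_j]$ with
$$\varepsilon_j\big(\operatorname{Lip}f_j+\|f_j(0)\|\big)\le2^{-j}\min(1,\varepsilon_1c_1,\dots,\varepsilon_{j-1}c_{j-1}).$$
Then $\sum_{j>k}\varepsilon_jf_j$ has Lipschitz constant at most $2^{-k}\min(1,\varepsilon_kc_k)$. If $x$ belongs to no $A_k$, lemma 1.3 gives $\kappa_f(x)\le2^{-k}$ for all $k$. If $k$ is the first index with $x\in A_k$, it gives $\kappa_f(x)\ge(1-2^{-k})\varepsilon_kc_k>0$. $\square$

Finite unions are included by repeating the sets.

**1.5. LEMMA.** – *Let $S\subset E$ be closed, and let $A$ be a nonempty closed subset which is nowhere dense in $S$. There are pairwise disjoint closed balls $B_j$ of $E$, with centers $a_j\in S$ and radii $0<\rho_j<1/j$, such that:*

a) *each point of $A$ is the limit of a subsequence of $(a_j)$;*

b) *each point outside $A$ has a neighborhood meeting only finitely many $B_j$.*

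PROOF. – Let $(p_j)$ list each point of a countable dense subset of $A$ infinitely often. Suppose that $B_1,\dots,B_{j-1}$ have been chosen disjoint from $A$. There is $a_j\in S$ outside the closed set $A\cup B_1\cup\dots\cup B_{j-1}$ with $\|a_j-p_j\|<1/j$. Take $\rho_j<1/j$ so small that $B_j$ misses this set. Then (a) holds, and (b) holds because $B_j$ lies within $2/j$ of $A$. $\square$

**1.6. DEFINITION.** – A Banach lattice will be said to be

- of *type I* if its order intervals are compact;
- of *type II* if its order intervals are weakly compact, but not all compact;
- of *type III* if every order bounded sequence has a weakly Cauchy subsequence, but the order intervals are not all weakly compact;
- of *type IV* if some order bounded sequence has no weakly Cauchy subsequence.

For $1\le p<\infty$, the space $\ell^p$ is of type I and $L^p[0,1]$ is of type II. The space $c$ of convergent sequences is of type III, while $C[0,1]$ and $\ell^\infty$ are of type IV. We shall use the following results.

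**(L1)** The intervals of $F$ are weakly compact if and only if every monotone order bounded net converges, and if and only if every order bounded disjoint sequence tends to zero. Such a lattice is order complete. An order complete Banach lattice without this property has a closed sublattice isomorphic to $\ell^\infty$. See [11, § 2.4].

**(L2)** If $F$ is separable and not of type IV, then $F'$ has a weak order unit (LOTZ and ROSENTHAL [10]).

**(L3)** $F$ is of type IV if and only if it has a closed sublattice isomorphic to $C[0,1]$ ([2, corollary 2.4], which builds on [10]).

## 2. – Smallness of the exceptional set of a convex mapping.

In this section $Y$ is ordered by a closed convex cone $Y_+$, and we assume that $0\le a\le b$ implies $\|a\|\le\|b\|$. Let $f:E\to Y$ be continuous and convex. Its slopes along any line are increasing, so that
$$-q_f(s,y;-v)\le q_f(t,y;v)\le q_f(s,y;v)\qquad(0<t\le s).\tag{1}$$
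Since $f$ is locally bounded, (1) shows that it is locally Lipschitz (see also [4, 6]).

**2.1. DEFINITIONS.** – A *Lipschitz hypersurface* is a set
$$S=\{y+\theta(y)e\mid y\in H\},$$
where $H$ is a closed subspace of codimension one, $e\notin H$, $\|e\|=1$ and $\theta:H\to\mathbb R$ is Lipschitz. It is a *d.c. hypersurface* if $\theta$ is a difference of two Lipschitz convex functions. When $\dim E=1$, hypersurfaces are points.

With $S$ we associate the Lipschitz function $h(y+se)=s-\theta(y)$. It satisfies
$$S=\{h=0\},\qquad h(x+te)=h(x)+t.\tag{2}$$

A positive functional $\varphi\in Y'$ will be called *controlling* if every decreasing sequence $(d_n)$ in $Y_+$ with $\varphi(d_n)\to0$ tends to zero in norm.

Zajíček's theorem ([19]; see also [3, chapter 4]) says that the points where a real continuous convex function on $E$ is not Gâteaux differentiable are covered by countably many d.c. hypersurfaces.

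**2.2. LEMMA.** – *A separable Banach lattice which is not of type IV has a controlling functional.*

PROOF. – Let $\varphi$ be the weak order unit given by (L2), and let $(d_n)$ be a decreasing positive sequence with $\varphi(d_n)\to0$. For a positive functional $\psi$, the sequence $\psi\wedge m\varphi$ increases to $\psi$, hence converges to it pointwise. From
$$0\le\psi(d_n)\le m\varphi(d_n)+(\psi-\psi\wedge m\varphi)(d_1)$$
we get $\psi(d_n)\to0$. Dini's theorem, applied on the positive part of the dual unit ball with its weak star topology, gives $\|d_n\|\to0$. $\square$

The next proof adapts the reduction to a single real convex function used for differentiability in [17, 18].

**2.3. PROPOSITION.** – *If $Y$ has a controlling functional $\varphi$, then $N(f)$ is covered by countably many d.c. hypersurfaces.*

PROOF. – Let $\varphi\circ f$ be Gâteaux differentiable at $x$, and let $v\in E$. The sequence
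$$d_n=q_f(1/n,x;v)+q_f(1/n,x;-v)$$
is positive and decreasing, and $\varphi(d_n)\to0$. Hence $\|d_n\|\to0$. By (1) and the continuity of $f$,
$$\limsup_{t\downarrow0,\ y\to x}\|q_f(t,y;v)-q_f(1/n,x;v)\|\le\|d_n\|.$$
Thus $\kappa_f(x;v)=0$. It remains to apply Zajíček's theorem to $\varphi\circ f$. $\square$

A convex function may be nondifferentiable on a whole hypersurface. The following proposition shows that exceptional sets behave differently.

**2.4. PROPOSITION.** – *Assume that every decreasing sequence in $Y_+$ converges. Then $N(f)\cap S$ is meagre in $S$ for every Lipschitz hypersurface $S$.*

PROOF. – By (1) and the assumption, $f'(x;v)=\lim_{t\downarrow0}q_f(t,x;v)$ exists for all $x$ and $v$.

Let $h,e$ be as in (2), let $L$ be a Lipschitz constant of $h$, and put $W=\{v\mid\|v-e\|<1/(2L)\}$. For $v\in W$ and $s>0$ we have $h(y+sv)\ge h(y)+s/2$. Consequently each $y\in E$ can be written
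$$y=p+av,\qquad p\in S,\quad|a|\le2|h(y)|.\tag{3}$$

Let $D$ be a countable dense subset of $W$. Each mapping $f'(\cdot;v)$ is a pointwise limit of a sequence of continuous mappings. By Baire's theorem, the restrictions to $S$ of all the mappings $f'(\cdot;\pm v)$, $v\in D$, are continuous at every point of $S$ outside a set meagre in $S$. Fix such a point $x$ and fix $v\in D$. Put $w_+=f'(x;v)$, $w_-=-f'(x;-v)$ and
$$\sigma(p,a,b)=\frac{f(p+bv)-f(p+av)}{b-a}\qquad(p\in S,\ a<b).$$

For $0\le a<b\le\delta$, convexity gives
$$f'(p;v)\le\sigma(p,a,b)\le\sigma(p,\delta,2\delta).$$
Let $p\to x$ in $S$ and $b\to0$, with $0\le a<b$. By the choice of $x$,
$$\limsup\|\sigma(p,a,b)-w_+\|\le\|\sigma(x,\delta,2\delta)-w_+\|=\|2q_f(2\delta,x;v)-q_f(\delta,x;v)-w_+\|.$$
The right side tends to zero with $\delta$. Hence $\sigma(p,a,b)\to w_+$. The same argument with $-v$ shows that $\sigma(p,a,b)\to w_-$ when $p\to x$ and $a\to0$ with $a<b\le0$. If $a<0<b$, then $\sigma(p,a,b)$ is a convex combination of $\sigma(p,a,0)$ and $\sigma(p,0,b)$.

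Now let $y\to x$ in $E$ and $t\downarrow0$. In (3) we have $a\to0$ and $p\to x$, and $q_f(t,y;v)=\sigma(p,a,a+t)$. So the distance from $q_f(t,y;v)$ to the line segment joining $w_-$ and $w_+$ tends to zero, and $\kappa_f(x;v)=0$.

The continuous seminorm $\kappa_f(x;\cdot)$ vanishes on $D$, hence on the ball $W$, hence on $E$. Thus $x\notin N(f)$. $\square$

## 3. – Convex mappings with a prescribed exceptional set.

We now show that these estimates cannot be improved. We shall use the identity
$$(r-\|x-a\|)^++\|x-a\|=\max(r,\|x-a\|),\tag{4}$$
whose right side is convex in $x$.

**3.1. LEMMA.** – *Let $U\subset E$ be open and $\varepsilon>0$. There are $\varepsilon$-Lipschitz functions $b:E\to[0,\varepsilon]$ and $\beta:E\to\mathbb R$ such that $\{b>0\}=U$, $\beta(0)=0$, and both $\beta$ and $b+\beta$ are convex.*

PROOF. – If $U$ is empty take $b=\beta=0$. Otherwise write $U$ as the union of a sequence of open balls with centers $a_k$ and radii $r_k\le1$, and put
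$$b(x)=\varepsilon\sum_k2^{-k}(r_k-\|x-a_k\|)^+,\qquad\beta(x)=\varepsilon\sum_k2^{-k}(\|x-a_k\|-\|a_k\|).$$
The convexity of $b+\beta$ follows from (4). $\square$

In the next two propositions $S$ is a d.c. hypersurface, $h$ and $e$ are as in (2), and $L$ is a Lipschitz constant of $h$. We fix a Lipschitz convex function $\beta_0$ such that $h+\beta_0$ is convex.

**3.2. PROPOSITION.** – *Assume that some order interval of $F$ is not compact. Then every nonempty closed set $A\subset S$ which is nowhere dense in $S$ is realized by a convex mapping of $E$ into $F$.*

PROOF. – There are $u\ge0$, $\eta>0$ and $z_j\in[0,u]$ with $\|z_i-z_j\|\ge\eta$ for $i\ne j$. Take the balls of lemma 1.5 and put
$$b_j(x)=2^{-j}(\rho_j-\|x-a_j\|)^+,\qquad\beta(x)=\beta_0(x)+\sum_j2^{-j}(\|x-a_j\|-\|a_j\|),$$
$$g_j=\max(h,b_j)-h^+=(b_j-h^+)^+,\qquad\gamma=h^++\beta.\tag{5}$$
Define
$$g=\sum_jg_jz_j,\qquad f=\gamma u+g.$$
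Each $g_j$ is $(L+1)$-Lipschitz and vanishes outside $B_j$. The series for $g(x)-g(y)$ therefore has at most two nonzero terms, and $g$ and $f$ are Lipschitz.

Let us show that $f$ is convex. Since the balls are disjoint, for every set $I$ of indices we have
$$\gamma+\sum_{j\in I}g_j=\max\Big(h+\beta,\ \sum_{j\in I}b_j+\beta\Big),$$
and this function is convex by (4). Hence, for any numbers $\lambda_j\in[0,1]$, the function
$$\gamma+\sum_j\lambda_jg_j=\int_0^1\Big(\gamma+\sum_{\lambda_j>s}g_j\Big)\,ds\tag{6}$$
is convex. Let $\psi\in F'$ be positive. If $\psi(u)=0$, then $\psi\circ f=0$. Otherwise $\psi\circ f$ is $\psi(u)$ times the function (6) with $\lambda_j=\psi(z_j)/\psi(u)$. Positive functionals determine the order of $F$, so $f$ is convex.

By lemma 1.3 we have $\kappa_f=\kappa_g$. Near a point outside $A$, the mapping $g$ has finite dimensional range, so $\kappa_g$ vanishes there.

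Finally put $t_j=2^{-j}\rho_j$. Since $h(a_j)=0$, we have $g(a_j)=t_jz_j$. At the point $a_j+t_je\in B_j$ we have $h=t_j\ge b_j$, so $g$ vanishes there. Thus
$$q_g(t_j,a_j;e)=-z_j.$$
By lemma 1.5(a), $\kappa_g(x;e)\ge\eta/2$ for every $x\in A$. $\square$

**3.3. PROPOSITION.** – *Assume that some order interval of $F$ is not weakly compact. Then every nonempty closed set $A\subset S$ is realized by a convex mapping of $E$ into $F$.*

PROOF. – By (L1) there are $u\ge0$, $\eta>0$ and pairwise disjoint $z_n\in[0,u]$ with $\|z_n\|\ge\eta$. By disjointness, $z_1+\dots+z_m\le u$ for all $m$.

Let $b_n,\beta_n$ be given by lemma 3.1 for $U=\{\operatorname{dist}(\cdot,A)<1/n\}$ and $\varepsilon=2^{-n}$. Put $\beta=\beta_0+\sum\beta_n$, and define $g_n$ and $\gamma$ by (5). The functions $\gamma$ and $\gamma+g_n=\max(h+\beta,b_n+\beta)$ are convex, and $0\le g_n\le b_n\le2^{-n}$.

Put $g=\sum g_nz_n$ and $f=\gamma u+g$. Then $f$ is the pointwise limit of the convex mappings
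$$\gamma\cdot\Big(u-\sum_{n\le m}z_n\Big)+\sum_{n\le m}(\gamma+g_n)z_n.$$
It is Lipschitz because $|g(x)-g(y)|\le(L+1)\|x-y\|u$. Near a point outside $A$ only finitely many $g_n$ are nonzero, so $\kappa_f=\kappa_g=0$ there.

Let $x\in A$. Then $q_g(t,x;e)=\sum\lambda_n(t)z_n$, where
$$\lambda_n(t)=t^{-1}\big[(b_n(x+te)-t)^+-b_n(x)\big].$$
For fixed $t$ we have $\lambda_n(t)\to0$. For fixed $n$ and small $t$ we have $\lambda_n(t)\le-1/2$, since $b_n(x)>0$ and $b_n$ is $\frac12$-Lipschitz. We may therefore choose successively $n_k$ and $t_k<1/k$ such that
$$|\lambda_{n_k}(t_i)|\le1/4\quad(i<k),\qquad\lambda_{n_k}(t_k)\le-1/2.$$
By disjointness, $|q_g(t_k,x;e)-q_g(t_i,x;e)|\ge z_{n_k}/4$ for $i<k$. Hence $\kappa_g(x;e)\ge\eta/8$. $\square$

**3.4. PROPOSITION.** – *Every nonempty bounded closed set $A\subset E$ is realized by a convex mapping of $E$ into $C[0,1]$.*

PROOF. – Choose a nonconstant continuous affine function $l$ with $l(A)\subset\,]0,1[$, and a vector $v$ with $l(x+tv)=l(x)+t$. Let $b,\beta$ be given by lemma 3.1 for $U=E\setminus A$ and $\varepsilon=1$. Define Lipschitz mappings by
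$$g(x)(s)=\big((l(x)-s)^2+b(x)^2\big)^{1/2},\qquad f(x)(s)=g(x)(s)+\beta(x).$$
The mapping $f$ is convex, since
$$f(x)(s)=\sup\big\{p\,(l(x)-s)+r\,(b+\beta)(x)+(1-r)\beta(x)\ \big|\ p^2+r^2\le1,\ r\ge0\big\}.$$
Outside $A$, $g$ is a $C^1$ function of the pair $(l,b)$. So $\kappa_f=\kappa_g=0$ there, by lemma 1.3(c).

Let $x\in A$, and put $\alpha=l(x)$ and $w_t=q_g(t,x;v)$. Then $w_t(\alpha)\ge1$. Since $b(x+tv)=O(t)$, we have $w_t(s)\to-1$ as $t\downarrow0$ for each $s>\alpha$. Thus, for every $w\in C[0,1]$ and $s>\alpha$,
$$\liminf_{t\downarrow0}\|w_t-w\|\ge\max\big(1-w(\alpha),\,1+w(s)\big).$$
Letting $s\downarrow\alpha$, we see that the left side is at least $1$. Hence $\kappa_g(x;v)\ge1$ and $\kappa_f(x)\ge1/\|v\|$. $\square$

We can now state the classification.

**3.5. THEOREM.** – *Let $E$ be a nonzero separable Banach space, $F$ a Banach lattice and $N\subset E$. There is a continuous convex mapping $f:E\to F$ with $N(f)=N$ if and only if:*

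i) *for $F$ of type I, $N$ is empty;*

ii) *for $F$ of type II, $N=\bigcup_kA_k$, where each $A_k$ is a closed subset of a d.c. hypersurface $S_k$ and is nowhere dense in $S_k$;*

iii) *for $F$ of type III, $N=\bigcup_kA_k$, where each $A_k$ is a closed subset of a d.c. hypersurface;*

iv) *for $F$ of type IV, $N$ is an $F_\sigma$ set.*

*In each case $f$ can be chosen Lipschitz on $E$.*

PROOF. – *Necessity.* Case (i) is [15, proposition 1.9], and case (iv) is lemma 1.3(d).

In cases (ii) and (iii), $f$ takes its values in a separable closed sublattice, which is not of type IV. By 2.2 and 2.3, $N(f)$ is covered by a sequence of d.c. hypersurfaces $S_k$. Write $N(f)=\bigcup C_i$ with $C_i$ closed. Then $N(f)$ is the union of the closed sets $C_i\cap S_k$. In case (ii), (L1) and proposition 2.4 show that $C_i\cap S_k$ is meagre in the complete space $S_k$. Being closed, it is nowhere dense in $S_k$.

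*Sufficiency.* For $N=\emptyset$ take $f=0$. Otherwise, in cases (ii) and (iii), realize the nonempty sets $A_k$ by proposition 3.2 or 3.3 and apply lemma 1.4, which preserves convexity. In case (iv), write $N$ as a countable union of nonempty bounded closed sets. Proposition 3.4 and lemma 1.4 give a suitable mapping into $C[0,1]$, and we compose it with the lattice embedding given by (L3). $\square$

A point is nowhere dense in a hypersurface containing it exactly when $\dim E\ge2$. So we obtain the following converse of Thibault's proposition.

**3.6. COROLLARY.** – *If $\dim E\ge2$, all continuous convex mappings of $E$ into $F$ are compactly lipschitzian at every point if and only if the order intervals of $F$ are compact. If $\dim E=1$, this holds if and only if they are weakly compact.*

Following [17], a continuous mapping $g:E\to Y$ is *d.c.* if there is a continuous convex function $\gamma$ such that $y'\circ g+\gamma$ is convex for every $y'\in Y'$ with $\|y'\|\le1$.

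**3.7. COROLLARY.** – *For every infinite dimensional Banach space $Y$, the exceptional sets of the d.c. mappings of $E$ into $Y$ are exactly the sets described in theorem 3.5(ii).*

PROOF. – Give $Y\times\mathbb R$ the norm $\max(\|y\|,|t|)$ and the positive cone $\{\|y\|\le t\}$. The definition above says that $(g,\gamma)$ is convex. By lemma 1.2 it has the same exceptional set as $g$.

On the cone, the norm equals the linear functional $t$. Hence the norm is monotone, this functional is controlling, and decreasing positive sequences are Cauchy. Propositions 2.3 and 2.4 give the necessity as before.

Conversely, take a sequence $(z_j)$ in the unit ball of $Y$ with mutual distances at least $1/2$. Define $g_j$, $\gamma$ and $g=\sum g_jz_j$ as in proposition 3.2, and put $\gamma_1=2\gamma+\sum g_j$. For $\|y'\|\le1$, the function
$$y'\circ g+\gamma_1=2\Big(\gamma+\sum_j\tfrac12\big(1+y'(z_j)\big)g_j\Big)$$
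is convex by (6). So $(g,\gamma_1)$ is convex, and it realizes $A$ by the computation in proposition 3.2. We conclude by applying lemma 1.4 in $Y\times\mathbb R$. $\square$

REMARK. – The separability of $E$ cannot be omitted in theorem 3.5. If $F$ is not of type I, take a Lipschitz convex $p:\mathbb R^2\to F$ with $p(0)=0$ and $N(p)=\{0\}$. For an uncountable set $I$, the mapping $x\mapsto\sum_{i\in I}p(x_i)$ is Lipschitz and convex on $\ell^1(I;\mathbb R^2)$. It is nowhere compactly lipschitzian, because every $x$ has a zero coordinate.

## 4. – Exceptional set of a pointwise supremum.

In this section $F$ is order complete, as in [15, § 4]. By (L1) and (L3) it is of type I, II or IV. Since
$$f_1\vee f_2=f_2+(f_1-f_2)^+,\tag{7}$$
it is enough to study the mappings $g^+:x\mapsto g(x)^+$.

**4.1. PROPOSITION.** – *Let $g:E\to F$ be locally Lipschitz. The set $N(g^+)\setminus N(g)$ is empty if $F$ is of type I, and meagre if $F$ is of type II.*

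PROOF. – Let $x\notin N(g)$, $v\in E$, $t_n\to0^+$ and $x_n\to x$. Passing to a subsequence, we may suppose that $w_n=q_g(t_n,x_n;v)$ converges to some $w$. Put $r_n=q_{g^+}(t_n,x_n;v)$.

Since $|r_n|\le|w_n|$, the distance from $r_n$ to the interval $[-|w|,|w|]$ is at most $\|(|r_n|-|w|)^+\|\le\|w_n-w\|$. For $F$ of type I, $(r_n)$ therefore has a convergent subsequence.

Let $F$ be of type II. Replace it by a separable closed sublattice containing $g(E)$; its intervals are still weakly compact. Let $P_y$ be the projection onto the band generated by $g(y)^+$. Then $\|P_y\|\le1$, and by (L1)
$$P_ya=\lim_m\,a\wedge m\,g(y)^+\qquad(a\ge0).$$
Apply Baire's theorem to $y\mapsto P_ya$ for $a$ in a countable dense subset of $F_+$. We find that, for $x$ outside a meagre set, $y\mapsto P_ya$ is continuous at $x$ for every $a\in F$.

Suppose that $x$ is such a point. We have $P_yz\le z^+$ for all $z$, with equality for $z=g(y)$. Hence
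$$P_{x_n}w_n\le r_n\le P_{x_n+t_nv}\,w_n.$$
Both bounds converge to $P_xw$, and so does $r_n$. Thus $x\notin N(g^+)$. $\square$

Recall that a *component* of $u\ge0$ is an element $z$ with $z\wedge(u-z)=0$. We call $u\ge0$ *small* if $[0,u]$ is compact, and *large* otherwise. By Freudenthal's spectral theorem [1], $[0,u]$ is the closed convex hull of the components of $u$. Hence a large element has a sequence of components whose mutual distances are bounded below by a positive number.

**4.2. LEMMA.** – *A Banach lattice of type II contains a disjoint sequence of large elements.*

PROOF. – A sum of two small elements is small, by the Riesz decomposition property. A limit of small elements is small, because $\|z-z\wedge u'\|\le\|u-u'\|$ for $z\in[0,u]$ and $u'\ge0$.

Let $u$ be large. Its small components are directed upward, so by (L1) they converge to a largest small component $p$. Then $u-p$ is large. Each nonzero component of $u-p$ is a component of $u$ disjoint from $p$, so it is large too. In particular it splits into two nonzero components. Repeated splitting gives the sequence. $\square$

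**4.3. PROPOSITION.** – *Let $u\in F$ be large, and let $A\subset E$ be nonempty, closed and nowhere dense. There is a Lipschitz mapping $g:E\to[-u,u]$ such that $N(g)=\emptyset$ and $g^+$ realizes $A$.*

PROOF. – Choose components $z_j$ of $u$ with $\|z_i-z_j\|\ge\eta>0$ for $i\neq j$, and a unit vector $e$. Take the balls of lemma 1.5 for $S=E$. Put $t_j=2^{-j}\rho_j$ and
$$g(x)=\sum_j2^{-j}(\rho_j-\|x-a_j\|)^+z_j-\Big(\sup_j\,(t_j-\|x-a_j\|)^+\Big)u.$$
For each $m$, $g$ is the sum of a Lipschitz mapping with finite dimensional range and a $2^{-m}\|u\|$-Lipschitz mapping. Hence $\kappa_g=0$.

The mapping $g$ vanishes outside the balls. On $B_j$ it takes its values in the span of $z_j$ and $u-z_j$, which is a sublattice. So $g^+$ has finite dimensional range near each point outside $A$. Finally,
$$g(a_j)=t_j(z_j-u)\le0,\qquad g(a_j+t_je)=(1-2^{-j})t_jz_j\ge0.$$
Thus $q_{g^+}(t_j,a_j;e)=(1-2^{-j})z_j$, and $\kappa_{g^+}\ge\eta/2$ on $A$. $\square$

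**4.4. THEOREM.** – *Let $E$ be a nonzero separable Banach space, $F$ an order complete Banach lattice and $N\subset E$. There are finitely many mappings $f_1,\dots,f_m:E\to F$, strictly lipschitzian at every point, with $N(f_1\vee\dots\vee f_m)=N$ if and only if:*

i) *for $F$ of type I, $N$ is empty;*

ii) *for $F$ of type II, $N$ is a meagre $F_\sigma$ set;*

iii) *for $F$ of type IV, $N$ is an $F_\sigma$ set.*

*One can always take $m=2$, $f_1$ Lipschitz and $f_2=0$.*

PROOF. – The necessity follows by induction on $m$ from (7), proposition 4.1 and lemma 1.3. For the sufficiency we construct a Lipschitz mapping $g$ with $N(g)=\emptyset$ and $N(g^+)=N$. The empty set is obtained with $g=0$.

1) Suppose that $F$ contains a disjoint sequence $(u_k)$ of large elements, and that $N=\bigcup A_k$ with $A_k$ nonempty, closed and nowhere dense. Let $g_k$ be given by proposition 4.3 for $u_k$ and $A_k$. Apply lemma 1.4 to the mappings $g_k^+$, taking the $\varepsilon_k$ so small that also
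$$\sum_k\varepsilon_k\big(\operatorname{Lip}g_k+\|g_k(0)\|\big)<\infty.$$
Then $g=\sum\varepsilon_kg_k$ is Lipschitz and $\kappa_g=0$. By disjointness $g^+=\sum\varepsilon_kg_k^+$, so $N(g^+)=N$. With lemma 4.2, this proves (ii).

2) Let $U\subset E$ be open. Take $b$ from lemma 3.1 with $\{b>0\}=U$. Choose $x'\in E'$ and $v\in E$ with $x'(v)=1$, and put $l=\frac12+\frac1\pi\arctan\circ\,x'$. Define $g:E\to C[0,1]$ by
$$g(x)(s)=b(x)\,(l(x)-s).$$
This mapping is Lipschitz and its range lies in a plane, so $N(g)=\emptyset$. We have $g^+=b\Psi$, where $\Psi(x)(s)=(l(x)-s)^+$ defines a Lipschitz mapping. For every $w\in E$,
$$q_{g^+}(t,y;w)=q_b(t,y;w)\,\Psi(y+tw)+b(y)\,q_\Psi(t,y;w).$$
Along any sequence $(t_n,x_n)\to(0,x)$, the first term has a convergent subsequence. If $x\notin U$, the second term tends to zero, so $x\notin N(g^+)$.

If $x\in U$, then $q_\Psi(1/n,x;v)(s)$ tends to $l'(x)v>0$ for $s<l(x)$, and to $0$ for $s>l(x)$. So no subsequence of $q_\Psi(1/n,x;v)$ converges uniformly. Since $b(x)>0$, the same is true of $q_{g^+}(1/n,x;v)$. Hence $N(g^+)=U$.

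3) Let $F$ be of type IV. By (L1) it contains a lattice copy of $\ell^\infty$. Evaluation on a dense sequence embeds $C[0,1]$ in $\ell^\infty$, so $F$ contains a lattice copy of $C[0,1]\times\ell^\infty(\mathbb N\times\mathbb N)$.

An $F_\sigma$ set $N=\bigcup C_i$, with $C_i$ closed, is the union of the open set $\bigcup\operatorname{int}C_i$ and the meagre $F_\sigma$ set $\bigcup\partial C_i$. Treat the first set by step 2 in the first factor. Treat the second by step 1 in the second factor, with $u_k$ the indicator function of $\{k\}\times\mathbb N$. By lemma 1.2, the pair of these two mappings has the required properties. $\square$

## 5. – Suprema of smooth mappings.

For a lattice of type II, theorem 4.4 shows that the assumption on the supremum in [15, proposition 4.14] does not follow from the mappings being strictly lipschitzian. We now determine how much smoothness makes it automatic.

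**5.1. DEFINITIONS.** – A *strongly log-convex weight* is a sequence $M=(M_k)_{k\ge0}$ such that $M_0=1$ and $(M_k/k!)$ is nondecreasing and logarithmically convex. A $C^\infty$ mapping $f:\mathbb R^n\to F$ is *of class $C^M$* if on each compact set there is a constant $C$ with
$$\|\partial^\alpha f\|\le C^{|\alpha|+1}M_{|\alpha|}\qquad\text{for all }\alpha.$$
The weight is *quasianalytic* if $\sum M_k/M_{k+1}=\infty$. The weight $M_k=k!$ is quasianalytic and gives the real analytic mappings.

We shall need two results on o-minimal structures. Here "definable" allows real parameters.

**(O1)** (ROLIN, SPEISSEGGER and WILKIE [14].) For each quasianalytic strongly log-convex weight $M$, there is a polynomially bounded o-minimal expansion of the real field with the following property. If a real $C^\infty$ function satisfies $|\partial^\alpha\theta|\le C^{|\alpha|+1}M_{|\alpha|+j}$ on a neighborhood of a compact cube, for some $C,j$ and all $\alpha$, then its restriction to the cube is definable.

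**(O2)** (The Wilkie inequality; see VAN DEN DRIES [7].) Let $\mathcal R$ be a polynomially bounded o-minimal expansion of the real field, and let $R$ be an elementary extension generated over $\mathbb R$ by $i$ elements. Give $R$ the valuation whose ring is the convex hull of $\mathbb R$. Then the value group is an ordered vector space of dimension at most $i$ over the field of exponents of $\mathcal R$, which is a subfield of $\mathbb R$.

The following consequence of (O2) may be known to model theorists. Its point is that one subsequence serves for all definable sets.

**5.2. LEMMA.** – *Let $\mathcal R$ be a polynomially bounded o-minimal expansion of the real field. Every sequence $(p_k)$ in $\mathbb R^d$ has a subsequence which, for every definable set $X\subset\mathbb R^d$, is eventually in $X$ or eventually outside $X$. Every bounded definable function on $\mathbb R^d$ converges along this subsequence.*

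PROOF. – 1) Call an ordered set *short* if it contains no strictly monotone $\omega_1$-sequence. In a short set, every monotone $\omega_1$-sequence is eventually constant, and every subset has countable cofinal and coinitial subsets.

We claim that an ordered abelian group $G$ is short if its set of archimedean classes, ordered by magnitude, is short. Otherwise, changing signs if necessary, there is a strictly increasing sequence $(g_\alpha)_{\alpha<\omega_1}$ in $G$. For fixed $\alpha$, the class of $g_\beta-g_\alpha$ is nondecreasing in $\beta>\alpha$, so it is eventually equal to some $c_\alpha$. The sequence $(c_\alpha)$ is nonincreasing, so it equals some $c$ for $\alpha\ge\alpha_0$.

Consider the quotient of the subgroup of elements of class $\le c$ by the subgroup of elements of class $<c$. It is archimedean, so it embeds in $\mathbb R$. The images of the elements $g_\beta-g_{\alpha_0}$ in it are nondecreasing, hence constant from some $\alpha_1>\alpha_0$ on. This gives $c_{\alpha_1}<c$, a contradiction.

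2) Add constants for all real numbers to the language. Let $a=(a_1,\dots,a_d)$ be the class of $(p_k)$ in an ultrapower of $\mathcal R$ by a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $R_i$ be the definable closure of $\mathbb R\cup\{a_1,\dots,a_i\}$, for $0\le i\le d$.

In the value group of $R_i$, elements of distinct archimedean classes are linearly independent over the field of exponents. By (O2) this group has finitely many classes, so it is short by step 1. It indexes the archimedean classes of the additive group $R_i$, in reverse order. By step 1 again, $R_i$ is short.

3) We show by induction on $i$ that the type of $(a_1,\dots,a_i)$ is implied by countably many of its formulas. This is trivial for $i=0$. The elements of $R_i$ have the form $\theta(a_1,\dots,a_i)$ with $\theta$ definable. If $a_{i+1}\in R_i$, it suffices to add one equation $x_{i+1}=\theta(x_1,\dots,x_i)$.

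Otherwise, by o-minimality, the type of $a_{i+1}$ over $R_i$ is determined by its cut in $R_i$. Since $R_i$ is short, this cut is determined by countably many strict inequalities between $a_{i+1}$ and elements $\theta(a_1,\dots,a_i)$. We add these inequalities.

4) We thus have definable sets $X_1,X_2,\dots$ which belong to the type of $a$ and imply it. For each $j$, the set $\{k\mid p_k\in X_1\cap\dots\cap X_j\}$ belongs to $\mathcal U$. Choose $k_1<k_2<\dots$ with $p_{k_j}\in X_1\cap\dots\cap X_j$.

If $X$ is definable, either $X$ or its complement belongs to the type of $a$. By the compactness theorem, that set contains some $X_1\cap\dots\cap X_j$. This proves the first assertion. The second follows by applying it to the sets $\{\theta>r\}$, $r\in\mathbb R$. $\square$

**5.3. THEOREM.** – *Let $F$ be a Banach lattice of type II, let $n\ge2$, and let $M$ be a strongly log-convex weight. The following are equivalent:*

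i) *the supremum of every finite family of mappings of class $C^M$ of $\mathbb R^n$ into $F$ is compactly lipschitzian at every point;*

ii) *$M$ is quasianalytic.*

PROOF. – *(ii) implies (i).* Let $f=f_1\vee\dots\vee f_m$ with each $f_p$ of class $C^M$. This mapping is locally Lipschitz. Fix $\bar x$, and let $Q$ be the closed cube of side $1$ centered at $\bar x$.

We first turn the norm estimates into order estimates. A smooth mapping $w$ of an interval of length $1$ into $F$ satisfies $|w(s)|\le\int|w|+\int|w'|$. Applying this in each variable gives, for $x\in Q$ and each $p$,
$$|\partial^\alpha f_p(x)|\le u_\alpha:=\sum_{i=1}^m\ \sum_{\beta\in\{0,1\}^n}\int_Q|\partial^{\alpha+\beta}f_i(y)|\,dy.$$
There is $C\ge1$ with $\|u_\alpha\|\le C^{|\alpha|+1}M_{|\alpha|+n}$ for all $\alpha$. So the series
$$u=\sum_\alpha(2C)^{-|\alpha|-1}M_{|\alpha|+n}^{-1}\,u_\alpha$$
converges in $F$, and
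$$|\partial^\alpha f_p(x)|\le(2C)^{|\alpha|+1}M_{|\alpha|+n}\,u\qquad(x\in Q).\tag{8}$$

We may suppose $u\ne0$. By Kakutani's theorem [1], the ideal generated by $u$, normed so that its unit ball is $[-u,u]$, is lattice isometric to a space $C(K)$ with $K$ compact. By (8) and Taylor's formula with integral remainder, each $f_p$ is a $C^\infty$ mapping of the interior of $Q$ into $C(K)$, with the same derivatives.

Let $Q'$ be a smaller concentric closed cube. By (8), for every $\omega\in K$ the functions $x\mapsto f_p(x)(\omega)$ on $Q'$ are definable in the structure of (O1). So is their maximum $x\mapsto f(x)(\omega)$.

Now let $v\in\mathbb R^n$, $t_k\to0^+$ and $x_k\to\bar x$. The functions
$$(t,x)\mapsto q_f(t,x;v)(\omega),\qquad\omega\in K,$$
are definable and uniformly bounded on the set $\{t>0,\ x\in Q',\ x+tv\in Q'\}$. This set contains $(t_k,x_k)$ for large $k$, and we extend the functions by zero outside it. By lemma 5.2, a subsequence of $q_f(t_k,x_k;v)$ converges at every point of $K$. Being bounded, it is weakly Cauchy in $C(K)$.

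The inclusion of $C(K)$ in $F$ is weakly compact, since $[-u,u]$ is weakly compact. By the Dunford–Pettis property of $C(K)$ [1], it maps weakly Cauchy sequences to norm convergent sequences. Lemma 1.2 now gives $\bar x\notin N(f)$.

*(i) implies (ii).* Suppose that $\sum M_k/M_{k+1}<\infty$. We use [8, theorem 1.3.5]: if $r_0\ge r_1\ge\dots>0$ has finite sum $r$, there is a nonnegative $C^\infty$ function of integral $1$, supported in $[0,r]$, whose $k$-th derivative is bounded by $2^k/(r_0\cdots r_k)$ for every $k\ge0$.

Take $r_0=\delta$ and $r_k=\min(\delta,2M_{k-1}/M_k)$ for $k\ge1$. This sequence is nonincreasing, and its sum tends to zero with $\delta$. Since $r_k=2M_{k-1}/M_k$ for large $k$, the derivatives are bounded by $C_\delta M_k$. After translation and multiplication by constants, we obtain nonzero functions $\varphi_j\ge0$ supported in $]1/(j+1),1/j[$ such that
$$|\varphi_j^{(k)}|\le2^{-j}M_k\qquad\text{for all }k\ge0.$$

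Since $F$ is not of type I, there are $u\ge0$ and a sequence $(z_j)$ in $[0,u]$ with no convergent subsequence. The mappings
$$f_1(x)=x_2u,\qquad f_2(x)=\sum_j\varphi_j(x_1)z_j\qquad\big(x=(x_1,\dots,x_n)\big)$$
are of class $C^M$. Put $f=f_1\vee f_2$, and let $e_1,e_2$ be the first two basis vectors. Choose $s_j$ with $t_j=\varphi_j(s_j)>0$. Then
$$f(s_je_1)=t_jz_j,\qquad f(s_je_1+t_je_2)=t_ju,$$
so that $q_f(t_j,s_je_1;e_2)=u-z_j$. Since $s_j\to0$ and $t_j\to0$, lemma 1.2 shows that $0\in N(f)$. $\square$

REMARKS.

1) In particular, for $1\le p<\infty$, a finite supremum of real analytic mappings of $\mathbb R^2$ into $L^p[0,1]$ is always compactly lipschitzian for the norm topology. The supremum of a linear mapping and a $C^\infty$ mapping need not be.

2) The positive result does not extend to $E=\ell^2$, even for linear mappings. With $u,z_j$ as above, define $Tx=x_1u-\sum_{j\ge2}2^{-j}x_jz_j$. Then $q_{T^+}(2^{-j}/j,\,e_j/j;\,e_1)=u-z_j$ for $j\ge2$, so $0\in N(T^+)$.
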